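\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\s{\star}
\def\eps{\varepsilon}
\def\ind#1{{\mathbf 1}_{\{#1\}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A convexity argument for randomly truncated stochastic algorithms:\\
rates and limit laws without linearisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the randomly truncated Robbins--Monro algorithm with gains $\gamma/n^\alpha$, applied to a convex loss and stationary data. We show that the convexity argument used for empirical minimisers has a counterpart for this algorithm. Suppose that the partial sums of the loss, rescaled around the minimiser by regularly varying sequences, converge in the finite-dimensional sense to a linear noise plus a deterministic, strictly convex term. Assume also a pointwise strong law, some moment conditions on sums at fixed points, and that $\alpha$ is below an explicit threshold. Then the rescaled iterates converge in law to the equilibrium of the corresponding noisy gradient flow. The update may be discontinuous, the mean field need not be differentiable, and no martingale or Markov structure is used. The applications cover strong mixing, Gaussian long memory and infinite variance. For a convex loss with independent data, finite variances, a non-singular noise covariance and $1/2<\alpha<1$, we prove a converse: the usual central limit theorem holds if and only if the mean field has a positive definite derivative at its root.

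\noindent{\bf Key words:} stochastic approximation, random truncations, convexity argument, dependent data, non-regular limit laws.
\end{abstract}

\section{Introduction}

A stochastic algorithm looks for a zero $x^\s$ of $u(x)=\E\,U(x,Z)$ by reading the observations $Z_1,Z_2,\dots$ one at a time. The basic scheme, due to Robbins and Monro \cite{RM}, is
\begin{equation}\label{eq:rm}
X_{n}=X_{n-1}-\gamma_{n}U(X_{n-1},Z_{n}).
\end{equation}
It can explode when $u$ grows fast. Chen and Zhu \cite{CZ} therefore restart it whenever it leaves a compact set, which is enlarged at each restart. Building on \cite{Chen,L08}, Lelong \cite{L13} proved a central limit theorem for this procedure under local assumptions, and observed that for independent data none of them has to be checked along the trajectory. Two structural requirements remain in his theorem. The noise consists of martingale increments, and $u$ has a positive definite derivative at $x^\s$.

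Suppose that $U(\cdot,z)$ is a subgradient of a convex loss $f(\cdot,z)$. The minimiser $\hat x_N$ of the empirical loss can then be analysed without either requirement. Assume that, for some sequences $a_N$ and $r_N$,
\begin{equation}\label{eq:local}
\frac1{a_Nr_N}\sum_{k\le Nt}\big(f(x^\s+r_Ny,Z_k)-f(x^\s,Z_k)\big)\ \Longrightarrow\ y\cdot W_t+tQ(y)
\end{equation}
in the sense of finite-dimensional distributions. Then $(\hat x_N-x^\s)/r_N$ converges in law to the minimiser of $y\cdot W_1+Q(y)$, provided that it exists and is unique. This is the \emph{convexity argument} \cite{Pollard,Niemiro,DKL,HP,Knight}. It needs no equicontinuity and no preliminary rate, and the dependence of the data enters only through sums evaluated at fixed points.

We prove a version of this principle for the algorithm, with $\gamma_n=\gamma/n^\alpha$, $\alpha<1$, and regularly varying $a_N$ and $r_N$. Choose $N=N_n$ so that $r_N/a_N\sim\gamma_n$, and suppose that $N_n$ is polynomially smaller than $n$. We add a pointwise strong law and moment conditions, none of which involves the iterates. If $Q$ is strictly convex, $(X_n-x^\s)/r_{N_n}$ then converges in law to the equilibrium of
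\begin{equation}\label{eq:sde}
dY_t\in-\partial Q(Y_t)\,dt-dW_t
\end{equation}
(Theorem~\ref{thm:limit}). If the limit \eqref{eq:local} is replaced by a coercivity condition, the rate $r_{N_n}$ still holds (Theorem~\ref{thm:rate}). Theorem~\ref{thm:one} treats $\alpha=1$ in the Gaussian case, under one more moment bound and the usual condition on $\gamma$. For independent data with finite, non-singular variance, Theorem~\ref{thm:iff} gives a necessary and sufficient condition for convergence to a law with a positive density. It shows that, for convex losses and $1/2<\alpha<1$, Lelong's differentiability assumption is necessary.

The main difficulty is tightness. The iterate may be correlated with the coming observations in an arbitrary way, and $U$ may jump, so neither conditioning nor linearisation is available. We replace them by a pathwise estimate. Either the iterate keeps its direction during a block of observations, and the empirical loss of the block pulls it in, or it changes direction, and convexity forces it to move inwards as it turns.

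Section~\ref{sec:main} states the results, gives examples and compares them with earlier work. Section~\ref{sec:proofs} contains the proofs.

\section{Limit theorems for randomly truncated stochastic algorithms}\label{sec:main}

Let $(Z_k)_{k\in\mathbb Z}$ be strictly stationary. Let $f(\cdot,z):\R^d\to\R$ be convex and let $U(x,z)\in\partial_xf(x,z)$, with $f$ and $U$ jointly measurable. Fix compact sets $\mathcal K_j\subset\operatorname{int}\mathcal K_{j+1}$ whose union is $\R^d$, a point $X_0$, and gains $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $0<\alpha\le1$. Starting from $\sigma_0=0$, the algorithm is
\begin{equation}\label{eq:chen}
X_{n+\frac12}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}),\qquad
(X_{n+1},\sigma_{n+1})=
\begin{cases}
(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in\mathcal K_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
\end{cases}
\end{equation}
We split the loss into its linear part at $x^\s$ and a non-negative convex remainder:
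\[
\xi_k=U(x^\s,Z_k),\qquad D_k(x)=f(x^\s+x,Z_k)-f(x^\s,Z_k)-\xi_k\cdot x,\qquad F(x)=\E D_1(x).
\]
Let $(a_N)$ and $(r_N)$ be positive sequences, regularly varying with indices $H\in(0,1)$ and $-\kappa<0$. The classical case is $a_N=1/r_N=\sqrt N$. The left side of \eqref{eq:local} equals $y\cdot W^N_t+\Lambda^N_t(y)$, where
\[
S_n=\sum_{k=1}^n\xi_k,\qquad W^N_t=\frac{S_{\lfloor Nt\rfloor}}{a_N},\qquad
\Lambda^N_t(y)=\frac1{a_Nr_N}\sum_{k=1}^{\lfloor Nt\rfloor}D_k(r_Ny).
\]

\subsection{Hypotheses}

Fix $\delta>0$, and let $G_k$ be the Lipschitz constant of $f(\cdot,Z_k)$ on the ball of radius $2\delta$ around $x^\s$. Let $\nu_N$ be the largest number of disjoint subintervals of $\{1,\dots,N\}$ over each of which the sum of the $\xi_k$ has norm greater than $a_N$. A prime denotes transposition.

\begin{enumerate}[label={\bf(A\arabic*)},leftmargin=*]
\item $U(x,Z_1)$ is integrable for every $x$, $u(x^\s)=0$, and $F(x)>0$ for $x\ne0$.
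\item For every $x$, almost surely,
$\displaystyle\max_{n<l\le n+n^\alpha}\Big|\sum_{k=n+1}^l\big(U(x,Z_k)-u(x)\big)\Big|=o(n^\alpha)$.
\item The following quantities are bounded in $N$:
\[
\text{\it i.}\ \ \E\,\nu_N;\qquad
\text{\it ii.}\ \ N\,\E\min\big(G_1^2/a_N^2,\;G_1/a_N\big);\qquad
\text{\it iii.}\ \ \E\,\Lambda_1^N(y),\ \text{for each }y.
\]
\item For every $M$, $\displaystyle\lim_{K\to\infty}\limsup_{N\to\infty}\P\Big(\min_{|y|=K}\Lambda^N_1(y)\le MK\Big)=0$.
\item {\it i.} The finite-dimensional distributions of $W^N$ converge to those of a c\`adl\`ag process $W$.

{\it ii.} For each $y$, $\Lambda_1^N(y)\to Q(y)$ in $L^1$, where $Q:\R^d\to\R$ is deterministic and strictly convex.
\end{enumerate}

\begin{rem}
\begin{enumerate}
\item (A2) holds if $\sum_k\gamma_k(U(x,Z_k)-u(x))$ converges almost surely for each fixed $x$, by Kronecker's lemma. For $\alpha=1$ it follows from ergodicity. It is used only to prove Proposition~\ref{prop:as}.
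\item (A3-i) holds if $\E|S_N|^q\le Ca_N^q$ for some $q>1/H$. It also holds for martingale increments satisfying (A3-ii). See Proposition~\ref{prop:osc}.
\item (A3-ii) holds if $G_1\in L^2$ and $a_N\ge\sqrt N$. By convexity, $G_1$ is bounded by a multiple of $\sum_x|U(x,Z_1)|$, the sum running over finitely many fixed points.
\item (A4) is the coercivity that gives $\hat x_N-x^\s=O_\P(r_N)$ when $W_1^N$ is tight. Both (A3-iii) and (A4) follow from (A5-ii).
\end{enumerate}
\end{rem}

\subsection{Main results}

We start with a pointwise variant of the convergence theorems of \cite{Chen,L08}.

\begin{prop}\label{prop:as}
Under {\rm(A1)} and {\rm(A2)}, almost surely $(\sigma_n)$ is bounded and $X_n\to x^\s$.
\end{prop}

\paragraph{Rate and limit law for $\alpha<1$.}
Choose integers $N_n$ such that $r_{N_n}/a_{N_n}\sim\gamma_n$, and put
\[
\Delta_n=\frac{X_n-x^\s}{r_{N_n}}.
\]
We have $N_n=n^{\alpha/(H+\kappa)+o(1)}$, so the condition $\alpha<H+\kappa$ says that $N_n$ is polynomially smaller than $n$. In the classical case, $H+\kappa=1$ and $r_{N_n}\sim\sqrt{\gamma_n}$.

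\begin{thm}\label{thm:rate}
Assume {\rm(A1)--(A4)} and $\alpha<\min(1,H+\kappa)$. Then $(\Delta_n)$ is tight.
\end{thm}

For a c\`adl\`ag path $w$ with $w(0)=0$, let $\Gamma(y_0,w)$ be the unique solution of
\begin{equation}\label{eq:ode}
y(t)=y_0-\int_0^tg(s)\,ds-w(t),\qquad g(s)\in\partial Q(y(s))\ \text{ for almost every }s
\end{equation}
(see Proposition~\ref{prop:ode}). This gives a pathwise meaning to \eqref{eq:sde}.

\begin{thm}\label{thm:limit}
Assume {\rm(A1)--(A3)}, {\rm(A5)} and $\alpha<\min(1,H+\kappa)$. Let $Y=\Gamma(0,W)$. Then the law of $Y_T$ has a limit $\mu$ as $T\to\infty$, and $\Delta_n$ converges in law to $\mu$.
\end{thm}

If $Q(y)=\frac12y'Ay$ and $W$ is a Brownian motion with covariance $\Sigma$, then $\mu$ is the centred normal law with covariance $\int_0^\infty e^{-At}\Sigma e^{-At}dt$, as in \cite{L13}.

\paragraph{A central limit theorem for $\alpha=1$.}

\begin{thm}\label{thm:one}
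Let $\alpha=1$. Assume {\rm(A1)--(A3)} and {\rm(A5)} with $a_N=1/r_N=\sqrt N$, with $Q(y)=\frac12y'Ay$ for a symmetric matrix $A$, and with $W$ a Brownian motion of covariance $\Sigma$. Assume that $\gamma A-\frac12I$ is positive definite and that
\begin{enumerate}[label={\bf(A6)},leftmargin=*]
\item $\E\big|\sum_{k=1}^N(U(x,Z_k)-u(x))\big|\le C\sqrt N$ for all $N$ and all $|x-x^\s|\le\delta$.
\end{enumerate}
Then $(X_n-x^\s)/\sqrt{\gamma_n}$ converges to the centred normal law with covariance
\[
\gamma\int_0^\infty e^{(I/2-\gamma A)t}\,\Sigma\,e^{(I/2-\gamma A)t}\,dt.
\]
\end{thm}

Theorems~\ref{thm:rate}--\ref{thm:one} hold, without (A2), for any sequence that almost surely converges to $x^\s$ and eventually obeys \eqref{eq:rm}. Their proofs use nothing else about the algorithm.

\paragraph{A necessary and sufficient condition.}

\begin{thm}\label{thm:iff}
Assume {\rm(A1)}. Let the $Z_k$ be independent, let $U(x,Z_1)\in L^2$ for every $x$, and let $\Sigma=\E\,\xi_1\xi_1'$ be non-singular. Take $a_N=\sqrt N$ and $\frac12<\alpha<\min(1,\frac12+\kappa)$. The following are equivalent.
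\begin{enumerate}[label=\rm(\roman*)]
\item $\Delta_n$ converges in law to a probability $\mu$ equivalent to Lebesgue measure.
\item For each $y\neq0$, $\sqrt N\,F(r_Ny)/r_N$ converges to a limit $Q(y)\in(0,\infty)$.
\end{enumerate}
In that case $\mu$ is the invariant law of \eqref{eq:sde}, with $W$ a Brownian motion of covariance $\Sigma$, and $\mu$ is Gaussian if and only if $Q$ is a quadratic form.

In particular, for $\frac12<\alpha<1$, the sequence $(X_n-x^\s)/\sqrt{\gamma_n}$ has a non-degenerate normal limit if and only if $u$ is differentiable at $x^\s$ with a positive definite derivative.
\end{thm}

When $\Sigma=s^2I$, the density of $\mu$ is proportional to $\exp(-2Q/s^2)$.

\subsection{Discussion of the assumptions}

In the standard models of dependence, our hypotheses reduce to moments of $U$ at fixed points and to the shape of $F$ near zero.

\begin{cor}\label{cor}
Assume {\rm(A1)} and $F(x)\sim Q(x)$ as $x\to0$, where $Q$ is strictly convex and positively homogeneous of degree $p>1$. Consider one of the following situations.
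\begin{enumerate}[label=\rm(\alph*)]
\item $U(x,Z_1)\in L^q$ for every $x$. Either $q=2$ and the $Z_k$ are independent, or $q>2$ and their strong mixing coefficients are $O(k^{-s})$ with $s>q/(q-2)$. Here $H=\frac12$, and $W$ is a Brownian motion of covariance $\sum_{k\in\mathbb Z}\E\,\xi_0\xi_k'$.
\item $U(x,Z_1)\in L^2$ for every $x$, and $Z_k=(Z_k^1,Z_k^2)$. The sequence $Z^1$ is standard Gaussian with correlations $\sim k^{2H-2}$, $\frac12<H<1$, and $Z^2$ is i.i.d.\ and independent of $Z^1$. Here $W$ is $\E(\xi_1Z_1^1)/\sqrt{H(2H-1)}$ times a fractional Brownian motion of index $H$.
\item The $Z_k$ are independent, $\frac12<H<1$, $N^{-H}S_N$ converges in law, and $U(x,Z_1)-\xi_1\in L^{1/H}$ for every $x$. Here $W$ is the corresponding stable L\'evy process.
\end{enumerate}
If $H<\alpha<\min\big(1,H+\frac{1-H}{p-1}\big)$, then, with $\mu$ as in Theorem~\ref{thm:limit},
\[
\gamma_n^{-\frac{1-H}{1+H(p-2)}}\,(X_n-x^\s)\Longrightarrow\mu .
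\]
In case {\rm(a)}, if $Q(y)=\frac12y'Ay$ and $\gamma A-\frac12I$ is positive definite, the conclusion of Theorem~\ref{thm:one} holds for $\alpha=1$.
\end{cor}

The mixing rate in (a) is the classical one for the central limit theorem for ordinary sums. For a convex loss, the algorithm thus needs no faster rate, even when its update is discontinuous, as in quantile regression.

Earlier limit theorems for dependent data mostly rely on Poisson equations or perturbed Lyapunov functions \cite{BMP,KY}. Liu, Chen and Shang \cite{LCS} treat $\phi$-mixing data by using growing mini-batches. Li and Wu \cite{LW} obtain Gaussian limits for constant-gain least squares through a pathwise contraction of matrix products. Expectiles under short and long memory are studied in \cite{LZW}, and quantiles under dependence in \cite{LLW}. Non-linear limits go back, in dimension one with independent noise, to Kersting \cite{Kersting}. Nguyen and Yin \cite{NY} obtain stochastic differential inclusions for discontinuous dynamics. Zhang and Xie \cite{ZX} obtain steady-state limits at the square-root scale for constant gains, Markovian noise and possibly non-differentiable mean operators. We know of no earlier result that derives both the tightness and the limit law from \eqref{eq:local}, nor of a converse like Theorem~\ref{thm:iff}. Our theorems do not contain those of \cite{L13}, where $U$ need not come from a convex loss.

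Here is an example in which we apply Theorem~\ref{thm:rate} without (A5). Take $f(x,Z_k)=|\zeta_k\cdot(x-x^\s)-e_k|$ with independent observations, where $e_k$ is standard normal and independent of $\zeta_k$. Let $\frac12<H<1$, and assume that for unit vectors $v$ and $t\ge1$,
\[
ct^{-1/H}\le\P(|\zeta_1\cdot v|>t)\le\P(|\zeta_1|>t)\le Ct^{-1/H}.
\]
Then $G_k=|\zeta_k|$, $D_k(x)=2(|\zeta_k\cdot x|-|e_k|)_+\ind{e_k\zeta_k\cdot x>0}$ and $0<F(x)\le C|x|^{1/H}$ for $x\neq0$. Hence (A1) and (A3) hold with $a_N=1/r_N=N^H$, and (A2) holds for $\alpha>H$ by the Marcinkiewicz--Zygmund law. To check (A4), fix a large $L$ and a finite $(2L)^{-1}$-net of the unit sphere, and put $t=4N^H/K$. For $v$ in the net, count the $k\le N$ such that
\[
|\zeta_k\cdot v|>t,\qquad|\zeta_k|\le Lt,\qquad|e_k|\le1,\qquad e_k\,\zeta_k\cdot v>0.
\]
This count is binomial, with mean at least $c'K^{1/H}$ for large $N$. Each such $k$ contributes at least $2$ to $\Lambda^N_1(K\tilde v)$ whenever $|\tilde v-v|\le(2L)^{-1}$. Chebyshev's inequality gives (A4). Therefore $X_n-x^\s=O_\P(\sqrt{\gamma_n})$ for $H<\alpha<1$, although the noise has infinite variance.

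\section{Proofs of the main results}\label{sec:proofs}

We take $x^\s=0$ and write $B_R$ for the closed ball of radius $R$ around $0$. For a convex function $\varphi\ge0$, let $\|\varphi\|_R$ be the sum of its values at the vertices of $[-R-1,R+1]^d$. This quantity is additive in $\varphi$. It bounds $\varphi$ on $B_{R+1}$, and therefore it bounds the subgradients of $\varphi$ on $B_R$. We often use Abel's inequality: for monotone $(c_k)$,
\[
\Big|\sum_{i<k\le j}c_kv_k\Big|\le3\max_k|c_k|\ \max_{l\le j}\Big|\sum_{i<k\le l}v_k\Big|.
\]

\subsection{Technical lemmas}

The theorems rest on three lemmas, which are proved in Section~\ref{sec:lemmas}. The first one decomposes the noise.

\begin{lemma}\label{lem:noise}
Assume {\rm(A3-i)} and {\rm(A3-ii)}. For each $m$ there is a decomposition $\xi_k=\theta_k-\theta_{k-1}+\chi_k$, $1\le k\le m$, depending only on $\xi_1,\dots,\xi_m$, such that
\[
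\theta_0=\theta_m=0,\qquad|\theta_k|\le a_m,\qquad\E\sum_{k=1}^m|\chi_k|\le Ca_m.
\]
In particular, $\E\max_{k\le m}|S_k|\le Ca_m$. Moreover, $(0,m]$ splits into at most $\nu_m+1$ intervals $(i,j]$ such that $|S_k-S_i|\le a_m$ for $i\le k<j$.
\end{lemma}

The second lemma is the key estimate. It holds simultaneously for all starting points, even those that depend on future observations.

\begin{lemma}\label{lem:key}
Assume {\rm(A3)} and {\rm(A4)}. For each $\eta>0$ there are $M$ and $m_0$ with the following property. Let $m\ge m_0$, $J\ge1$, $i\geq0$ and $\bar\gamma>0$ satisfy
\[
\bar\gamma a_m\le2r_m\qquad\text{and}\qquad\bar\gamma\le\gamma_k\le2\bar\gamma\quad\text{for }i<k\le i+Jm.
\]
On an event of probability at least $1-2\eta$, every sequence that obeys \eqref{eq:rm} and stays in $B_\delta$ from time $i$ to time $i+Jm$ satisfies
\[
|X_i|<\tfrac12\bar\gamma Ja_m\quad\Longrightarrow\quad|X_{i+Jm}|\le Mr_m.
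\]
\end{lemma}

The third lemma is deterministic.

\begin{lemma}\label{lem:compare}
Let $Q\ge0$ be finite and convex with $Q(0)=0$, and let $T,M>0$. There are constants $R$ and $C$ with the following property. Let $0=t_0<\dots<t_L\le T$, let $\varphi_1,\dots,\varphi_L\ge0$ be convex, and let $y_0,w_0,\dots,w_L\in B_M$ with $w_0=0$. Suppose that
\begin{equation}\label{eq:scheme}
y_k=y_{k-1}-b_k-(w_k-w_{k-1}),\qquad b_k\in\partial\varphi_k(y_{k-1}),
\end{equation}
and that, for some $0<\omega\le\eps\le1$,
\begin{enumerate}[label=\rm(\alph*)]
\item $\big|\sum_{i<k\le j}\varphi_k(v)-(t_j-t_i)Q(v)\big|\le\omega$ for all $i<j$ and $v\in B_R$;
\item $(0,L]$ splits into $J$ intervals $(i,j]$ such that $t_j-t_i\le\eps$ and $|w_k-w_i|\le\eps$ for $i\le k<j$.
\end{enumerate}
Let $w$ be the right-continuous step function associated with the $t_k$ and $w_k$. Then
\[
\min\Big(1,\ \max_k|y_k-\Gamma(y_0,w)(t_k)|\Big)\le C\sqrt{\eps+J\omega}.
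\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:as}]
The function $t\mapsto y\cdot(U(ty,Z_k)-\xi_k)$ is non-decreasing, and its integral over $[0,1]$ is $D_k(y)$. Thus $D_k(y)$ lies between two Riemann sums of order $m$, whose expectations differ by $y\cdot u(y)/m$. Since $m$ is arbitrary, the estimate in (A2) also holds for the sums of $D_k(y)-F(y)$. By Proposition~\ref{prop:convex}, it holds uniformly for $y$ in bounded sets.

Apply Lemma~\ref{lem:compare} on the window $(n,n+n^\alpha]$ with
\[
t_k=\sum_{j\le k}\gamma_{n+j},\qquad\varphi_k=\gamma_{n+k}D_{n+k},\qquad w_k=\sum_{j\le k}\gamma_{n+j}\xi_{n+j},\qquad Q=F.
\]
By Abel's inequality, $\omega$ and $\max|w_k|$ tend to $0$ almost surely. Together with Proposition~\ref{prop:ode}(i), this gives the following, almost surely for every integer $M\geq1$. The solutions of \eqref{eq:rm} started at time $n$ in $B_M$ follow the gradient flow of $F$ during the window, up to an error that tends to $0$ uniformly.

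The window has duration $t_L\in[\gamma/4,\gamma]$, and $\frac d{dt}|y|^2\le-2F(y)$ along the flow. Hence, for each $\eps\in(0,1)$, there is $c>0$ such that the following holds for large $n$. A solution started at $x\in B_M$ stays in $B_{|x|+\eps}$ during the window, and ends it with norm at most $\max(\eps,|x|-c)$. By iteration, every solution started late enough in $B_M$ stays in $B_{M+1}$ forever and converges to $0$.

Take $M\ge|X_0|$. If $\sigma_n\to\infty$, a restart occurs at such a late time with $\mathcal K_{\sigma_n}\supset B_{M+1}$, and no further restart can follow. This is a contradiction. So $(\sigma_n)$ and $(X_n)$ are bounded, and the same property with a larger $M$ gives $X_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Proposition~\ref{prop:as}, with probability tending to one the algorithm obeys \eqref{eq:rm} and stays in $B_\delta$ during $[n/2,n]$. On this interval, $\gamma_n\le\gamma_k\le2\gamma_n$.

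Put $\beta=\alpha/(H+\kappa)<1$, and fix an integer $\ell$ with $\beta/\ell<\min(1-\alpha,1-\beta)$. For $0\le s\le\ell$, let
\[
m(s)=\lfloor N_n^{s/\ell}\rfloor,\qquad J(s)=\lfloor n/(2\ell m(s))\rfloor.
\]
Consider $\ell$ consecutive stages ending at time $n$, where stage $s$ has length $J(s)m(s)$. For large $n$ we have $\gamma_na_{m(s)}\le2r_{m(s)}$. We claim that
\begin{equation}\label{eq:chain}
\gamma_nJ(s)\,a_{m(s)}\big/r_{m(s-1)}\longrightarrow\infty,\qquad1\le s\le\ell.
\end{equation}
Indeed, with $x=\beta(s-1)/\ell\in[0,\beta]$, this ratio is $n^{\psi(x)-(1-H)\beta/\ell+o(1)}$, where $\psi(x)=1-\alpha+(H+\kappa-1)x$. The function $\psi$ is affine, with $\psi(0)=1-\alpha$ and $\psi(\beta)=1-\beta$. This proves \eqref{eq:chain}.

Apply Lemma~\ref{lem:key} to each stage, with $\bar\gamma=\gamma_n$. By \eqref{eq:chain}, the bound $|X_i|\le\delta$ gives the premise at the first stage, and the conclusion at each stage gives the premise at the next one. Hence $\limsup_n\P(|\Delta_n|>M)\le2\ell\eta$. Since $\ell$ does not depend on $\eta$, the theorem follows.
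\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
{\bf Step 1: consequences of (A5-ii).}
By convexity, $\Lambda_1^N\to Q$ locally uniformly in probability, and $\E\Lambda^N_1\to Q$ locally uniformly. For $t>0$ and $m=\lfloor Nt\rfloor$,
\[
\Lambda_t^N(y)=\frac{a_mr_m}{a_Nr_N}\,\Lambda_1^m\Big(\frac{r_N}{r_m}y\Big).
\]
So $\Lambda^N_t(y)$ and its mean converge to $t^{H-\kappa}Q(t^\kappa y)$. By stationarity, the mean also converges to $tQ(y)$. Hence $Q$ is positively homogeneous of degree $1+(1-H)/\kappa>1$. Since $Q(y)>0$ for $y\ne0$, (A4) holds and Theorem~\ref{thm:rate} applies. By Proposition~\ref{prop:convex}, $\Lambda_t^N(y)\to tQ(y)$ in probability, uniformly on compact sets of $(t,y)$.

{\bf Step 2: the last $TN$ steps.}
Fix $T$, and put $N=N_n$, $L=\lfloor TN\rfloor$ and $n_0=n-L$. Since $N=o(n)$, the numbers $c_k=\gamma_{n_0+k}a_N/r_N$, $k\le L$, tend to $1$ uniformly. They are monotone in $k$. Set $t_k=k/N$ and
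\[
y_k=\frac{X_{n_0+k}}{r_N},\qquad\varphi_k(y)=c_k\frac{D_{n_0+k}(r_Ny)}{a_Nr_N},\qquad w_k=\frac1{a_N}\sum_{j\le k}c_j\xi_{n_0+j}.
\]
With probability tending to one, these satisfy \eqref{eq:scheme}. Regular variation gives $r_{N_{n_0+k}}/r_N\to1$ uniformly in $k\le L$, so $y_0$ is tight. By Lemma~\ref{lem:noise}, $\max|w_k|$ is tight. By Step 1, condition (a) of Lemma~\ref{lem:compare} holds with $\omega\to0$ in probability.

Given $\eps$, choose $c\in(0,\eps)$ so small that $m=\lfloor cN\rfloor$ satisfies $6a_m\le\eps a_N$ for large $N$. Apply Lemma~\ref{lem:noise} to successive blocks of length $m$. Condition (b) then holds with a number $J$ of bounded expectation. Letting $n\to\infty$ and then $\eps\to0$, we obtain
\begin{equation}\label{eq:window}
\sup_{t\le T}\big|y_{\lfloor Nt\rfloor}-\Gamma(y_0,w)(t)\big|\longrightarrow0\quad\text{in probability.}
\end{equation}

{\bf Step 3: convergence of the driving path.}
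By Abel's inequality applied to $c_k-1$, the finite-dimensional distributions of $w$ converge to those of $W$. Let $w^{(l)}(t)=w(T\lfloor lt/T\rfloor/l)$. Then $w^{(l)}(T)=w(T)$, and condition (b) gives
\begin{equation}\label{eq:sample}
\int_0^T|w-w^{(l)}|\,dt\le2\eps T+2(J+1)\frac Tl\sup|w|.
\end{equation}
Also, $W^{(l)}\to W$ in $L^1[0,T]$ almost surely. By Proposition~\ref{prop:ode}(i), $\Gamma(0,w^{(l)})(T)$ is a continuous function of finitely many values of $w$. It approximates $\Gamma(0,w)(T)$ in probability as $l\to\infty$, uniformly for large $n$, and the same holds for $W$. Therefore $\Gamma(0,w)(T)\Rightarrow Y_T$.

{\bf Step 4: forgetting the starting point.}
Let $\eps,\eta>0$. By Theorem~\ref{thm:rate}, there is $M$, independent of $T$, such that $\limsup_n\max_{k\le L}\P(|y_k|>M)\le\eta$. With probability at least $1-3\eta-o(1)$, the point $y_0$ and at least half of $y_0,\dots,y_{L-1}$ lie in $B_M$. Let $T\ge3T_0(M,\eps)$, with $T_0$ as in Proposition~\ref{prop:ode}(ii). That proposition and \eqref{eq:window} give
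\[
\limsup_n\P\big(|\Delta_n-\Gamma(0,w)(T)|>2\eps\big)\le3\eta.
\]
By Step 3, the Prokhorov distance between the laws of $\Delta_n$ and $Y_T$ has upper limit at most $2\eps+3\eta$, for all large $T$. The laws of $Y_T$ therefore form a Cauchy family, and their limit $\mu$ is the limit in law of $\Delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
{\bf Step 1: $\sqrt nX_n$ is tight.}
Let $\lambda$ be the smallest eigenvalue of $A$. Choose $\eps>0$ such that $q=2^{-\gamma\lambda}+3\eps<2^{-1/2}$. For a scale $s>0$, apply Lemma~\ref{lem:compare} on $(n,2n]$ with $M=1$, $t_k=\sum_{j\le k}\gamma_{n+j}$ and
\[
y_k=X_{n+k}/s,\qquad\varphi_k(y)=\gamma_{n+k}D_{n+k}(sy)/s^2,\qquad w_k=s^{-1}\sum_{j\le k}\gamma_{n+j}\xi_{n+j}.
\]
By (A5-ii), $F(sy)/s^2\to Q(y)$ as $s\to0$. Integrating (A6) along a ray gives $\E|\sum_{k\le N}(D_k(x)-F(x))|\le C\sqrt N|x|$ on $B_\delta$. By Proposition~\ref{prop:convex} and Abel's inequality, condition (a) with a prescribed $\omega$ requires control of only finitely many such sums. By Lemma~\ref{lem:noise}, $\E\max|w_k|\le C/(s\sqrt n)$.

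Markov's inequality and Proposition~\ref{prop:ode}(i) now give a power $s_0$ of $2$ with the following property, for large $n$ and all $s\le s_0$. Outside an event of probability at most $C/(s\sqrt n)$, every solution of \eqref{eq:rm} with $|X_n|\le s$ satisfies
\begin{equation}\label{eq:good}
|X_{n+k}-e^{-t_kA}X_n|\le\eps s,\qquad0\le k\le n.
\end{equation}
Call $s$ bad if this event occurs. Let $\Theta_n$ be twice the largest bad power of $2$ in $[n^{-1/2},s_0]$. If there is none, let $\Theta_n$ be the smallest power of $2$ in that interval. A union bound gives $\P(\sqrt n\,\Theta_n>t)\le C/t$ for all $t>0$.

Now take $n=2^j$. By the Borel--Cantelli lemma and Proposition~\ref{prop:as}, almost surely for large $j$, both $\Theta_n$ and $|X_n|$ are at most $s_0$, and there is no truncation after time $n$. Use \eqref{eq:good} with the smallest power $s$ of $2$ such that $s\ge\max(\Theta_n,|X_n|)$. Since $s\le2|X_n|+\Theta_n$ and $t_n\to\gamma\log2$,
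\[
|X_{2n}|\le q|X_n|+\Theta_n,\qquad\max_{n\le k\le2n}|X_k|\le2|X_n|+\Theta_n.
\]
We have $q\sqrt2<1$, and $\E(\sqrt n\,\Theta_n)^{1/2}$ is bounded. Iterating the first inequality shows that $2^{j/2}X_{2^j}$ is tight. The second extends this to all times.

{\bf Step 2: the limit.}
Fix $c\in(0,1)$. Repeat Step 2 of the previous proof on $(\lfloor cn\rfloor,n]$, with $N=n$ and with the cumulated gains as time grid. The weights $n\gamma_k$ are monotone and bounded, so Abel's inequality again gives (a) and (b). Equation \eqref{eq:ode} is now linear. Writing $\tau_k=\sum_{k<j\le n}\gamma_j$, we obtain
\[
\sqrt nX_n=e^{-\tau_{\lfloor cn\rfloor}A}\sqrt nX_{\lfloor cn\rfloor}-\frac1{\sqrt n}\sum_{cn<k\le n}n\gamma_ke^{-\tau_kA}\xi_k+o_\P(1).
\]
As functions of $t=k/n$, the matrices $n\gamma_ke^{-\tau_kA}$ and their difference quotients converge uniformly to $\gamma t^{\gamma A-I}$ and its derivative. Summation by parts and \eqref{eq:sample} show that the normalised sum converges in law to $\gamma\int_c^1t^{\gamma A-I}dW_t$. By Step 1, the first term is at most $c^{\gamma\lambda-1/2}$ times a variable whose asymptotic tails are bounded independently of $c$. Let $c\to0$, divide by $\sqrt\gamma$, and substitute $t=e^{-s}$ in the covariance.
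\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Here (A2) holds because $\sum\gamma_k^2<\infty$, (A3-ii) holds because $G_1\in L^2$, and (A3-i) follows from Proposition~\ref{prop:osc}. Put $F_N(y)=\sqrt NF(r_Ny)/r_N=\E\Lambda_1^N(y)$.

Suppose that $F_N\to Q$ along a subsequence, with $Q$ finite. As $r\downarrow0$, the variable $D_1(ry)/r$ decreases and its mean tends to $0$. It therefore tends to $0$ in $L^2$. Hence $\operatorname{Var}\Lambda_t^N(y)\to0$, and along that subsequence
\begin{equation}\label{eq:lln}
\Lambda^N_t(y)\to tQ(y)\quad\text{in }L^2.
\end{equation}

{\bf Step 1: (ii) implies (i).}
By \eqref{eq:lln} and Donsker's theorem, Steps 1--3 of the proof of Theorem~\ref{thm:limit} apply, since they use only the positivity of $Q$ away from $0$. Thus $\Delta_n=\Gamma(y_0,w)(T)+o_\P(1)$, where $y_0$ is independent of $w$ and has asymptotic tails bounded independently of $T$.

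The diffusion \eqref{eq:sde} does not explode and has a locally bounded drift. By Girsanov's theorem, its transition probabilities are equivalent to Lebesgue measure. It is Feller by Proposition~\ref{prop:ode}(i). Since $y\cdot\nabla Q(y)\ge Q(y)\to\infty$, the function $|y|^2$ is a Lyapunov function, and an invariant law $\mu$ exists. By Doob's theorem \cite[Theorem 4.2.1]{DZ}, $\mu$ is equivalent to Lebesgue measure and $\Gamma(y,W)(T)\Rightarrow\mu$ for every $y$. This convergence is uniform on compact sets, because $y\mapsto\Gamma(y,W)(T)$ is $1$-Lipschitz. Letting $n\to\infty$ and then $T\to\infty$ proves (i).

{\bf Step 2: under (i), $(F_N)$ is locally bounded.}
For each $N$, choose $n$ with $\gamma_n\sim r_N/\sqrt N$, and put $y_k=X_{n+k}/r_N$. For every $T$, the law of $y_k$ tends to $\mu$ uniformly in $k\le TN$. A step of \eqref{eq:rm} from $x\in B_\delta$ increases the expected squared norm by at most $-2\gamma_kF(x)+\gamma_k^2\E G_1^2$. Apply this to the untruncated sequence started at $X_n$ and stopped when it leaves $B_\delta$, on the event $|y_0|\le M$. That sequence coincides with the algorithm with probability tending to one. Since $M$ is arbitrary,
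\begin{equation}\label{eq:energy}
\frac1N\sum_{k<N}F_N(y_k)=O_\P(1).
\end{equation}

Suppose that $F_N(v)\to\infty$ along a subsequence. We may assume that the directions of some subgradients of $F_N$ at $v$ converge to a unit vector $e$. Then $F_N\ge F_N(v)$ on the ball $v+2e+B_1$ for large $N$. The proportion of $k<N$ for which $y_k$ lies in this ball has a mean tending to $\mu(v+2e+B_1)>0$. This contradicts \eqref{eq:energy}. So $(F_N)$ is pointwise bounded, hence locally bounded by convexity.

{\bf Step 3: $\mu$ determines the limit of $(F_N)$.}
Let $Q$ be a locally uniform limit of a subsequence of $(F_N)$. By \eqref{eq:lln}, the approximation \eqref{eq:window} holds along this subsequence. Hence $(y_{\lfloor Nt\rfloor})_t$ converges in law to $Y=\Gamma(Y_0,W)$, with $Y_0$ independent of $W$. Every $Y_t$ has law $\mu$, and $Q$ is differentiable $\mu$-almost everywhere. It\^o's formula gives
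\begin{equation}\label{eq:fp}
\int\nabla Q\cdot\nabla\phi\,d\mu=\frac12\int\operatorname{tr}(\Sigma\nabla^2\phi)\,d\mu,\qquad\phi\in C_c^\infty(\R^d).
\end{equation}
Take $\phi(y)=R^2\psi(|y|^2/R^2)$, where $\psi$ is smooth and non-decreasing, has slope $1$ on $[0,1]$, and vanishes on $[2,\infty)$. Letting $R\to\infty$ shows that the non-negative function $y\cdot\nabla Q$ is $\mu$-integrable. Since $|\nabla Q(y)|\le y\cdot\nabla Q(y)+\max_{B_1}Q$, we get $\nabla Q\in L^1(\mu)$.

Let $\tilde Q$ be any finite convex function that satisfies \eqref{eq:fp} and has $\nabla\tilde Q\in L^1(\mu)$. Put $h=Q-\tilde Q$. By mollification, $\int\nabla h\cdot\nabla\phi\,d\mu=0$ for every compactly supported Lipschitz $\phi$. Take $\phi=(1-|y|/R)_+\arctan h$ and let $R\to\infty$. This gives
\[
\int\frac{|\nabla h|^2}{1+h^2}\,d\mu=0,
\]
so $h$ is constant. In particular, all subsequential limits of $(F_N)$ agree, and $F_N\to Q$.

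As before, $Q$ is positively homogeneous. If $Q(v)=0$ for some $v\ne0$, then $Q$ vanishes on the ray through $v$, and $g\cdot v\le0$ for every subgradient $g$ of $Q$. Thus $Y_t\cdot v\ge Y_0\cdot v-W_t\cdot v$ for all $t$. This is impossible, because $Y_t$ has law $\mu$ and $\Sigma$ is non-singular. So (ii) holds.

{\bf Step 4: the Gaussian case.}
If $Q$ is quadratic, $\mu$ is Gaussian. Conversely, let $\mu=\mathcal N(b,V)$. The positive definite matrix $A=\int_0^\infty e^{-Vt}\Sigma e^{-Vt}dt$ solves $AV+VA=\Sigma$. Hence $\tilde Q(y)=\frac12(y-b)'A(y-b)$ satisfies \eqref{eq:fp}, and $Q-\tilde Q$ is constant by Step 3. Since $Q$ is minimal at $0$, we get $b=0$ and $Q=\tilde Q$.

For $r_N=N^{-1/2}$, condition (ii) with this $Q$ means $F(x)=\frac12x'Ax+o(|x|^2)$. Since $u(x)\in\partial F(x)$, this is equivalent to $u(x)=Ax+o(|x|)$. One implication is integration along rays. The other is the convergence of the subgradients of converging convex functions \cite[Theorem 24.5]{Rock}.
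\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $a_N=N^H$ and $r_N=N^{-\kappa}$ with $\kappa=(1-H)/(p-1)$. Then $\E\Lambda_1^N\to Q$, and $r_{N_n}\sim\gamma_n^{\kappa/(H+\kappa)}$ is the stated scale. Put $q=2$ in case (b) and $q=1/H$ in case (c). For a real function $\psi$,
\begin{equation}\label{eq:var}
\Big\|\sum_{k\le N}\big(\psi(Z_k)-\E\psi(Z_k)\big)\Big\|_{L^{\min(q,2)}}\le CN^H\|\psi(Z_1)\|_{L^q}.
\end{equation}
In case (a), this follows from independence or from Davydov's covariance inequality \cite{Rio}. In case (b), the Hermite expansion bounds the correlations of $\psi(Z_k)$ in absolute value by those of $Z^1$. In case (c), it is the von Bahr--Esseen inequality.

The variable $D_1(r_Ny)/r_N$ decreases to $0$ and is dominated by $D_1(y)\in L^q$. So \eqref{eq:var} gives (A5-ii). (A3-ii) follows from $G_1\in L^2$ in cases (a) and (b), and from $\P(G_1>t)=O(t^{-1/H})$ in case (c). We have $\sum_{k\le n}(U(x,Z_k)-u(x))=o(n^\alpha)$ almost surely, by \eqref{eq:var} and the Rademacher--Menshov inequality in cases (a) and (b), and by the Marcinkiewicz--Zygmund law in case (c). This gives (A2). (A5-i) is classical; see \cite{Rio} for (a) and \cite{Taqqu} for (b). In case (a), \eqref{eq:var} also gives (A6).

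It remains to check (A3-i). Proposition~\ref{prop:osc} applies directly to independent data and to case (b). For mixing coefficients $\mathfrak a_k$, Yokoyama \cite{Yok} proved that $\E|S_N|^t\le CN^{t/2}$ if $2<t<q$ and $\sum_kk^{t/2-1}\mathfrak a_k^{1-t/q}<\infty$. This holds for $t$ close to $2$, so Proposition~\ref{prop:osc} applies again.
\end{proof}

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:noise}}

Set $\theta_0=0$. Put $\theta_k=\theta_{k-1}+\xi_k$ if $k<m$ and this vector has norm at most $a_m$. Otherwise put $\theta_k=0$, and call $k$ a reset. Each reset before $m$ ends an interval over which the sum of the $\xi_k$ has norm greater than $a_m$. So there are at most $\nu_m+1$ resets, and they give the required splitting.

The remainder $\chi_k$ vanishes except at resets. There, $|\chi_k|\le a_m+|\xi_k|\le2a_m+G_k\ind{G_k>a_m}$. Hence
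\[
\E\sum_k|\chi_k|\le2a_m(\E\nu_m+1)+m\,\E\big(G_1\ind{G_1>a_m}\big)\le Ca_m.\qquad\qed
\]

\subsubsection{Proof of Lemma~\ref{lem:key}}

Shifting the iterate by accumulated noise is a standard device \cite{KY}. Inequality \eqref{eq:ball} below is the interior ball estimate from the theory of maximal monotone evolutions \cite{Brezis,Cepa}. We use it to pay for the changes of direction of the iterate.

{\bf Step 1: rescaling one block.}
Consider a block of $m$ steps, relabelled $1,\dots,m$. Write $a=a_m$, $r=r_m$ and $\lambda=\bar\gamma a/r\le2$. Put
\[
y_k=\frac{X_k}r,\qquad x_k=y_k+\frac{\gamma_k\theta_k}r,\qquad\varphi_k(y)=\frac{D_k(ry)}{ar},\qquad\Lambda=\sum_{k=1}^m\varphi_k.
\]
Then $\Lambda$ is distributed as $\Lambda_1^m$. We have $x_0=y_0$, $x_m=y_m$ and $|x_k-y_k|\le4$. The recursion becomes $x_k=x_{k-1}-b_k-e_k$, where
\[
b_k=\frac{\gamma_k}r\big(U(X_{k-1},Z_k)-\xi_k\big),\qquad e_k=\frac{\gamma_k\chi_k+(\gamma_{k-1}-\gamma_k)\theta_{k-1}}r.
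\]
Here $b_k\in\lambda_k\partial\varphi_k(y_{k-1})$, with $\lambda_k=\gamma_ka/r\in[\lambda,2\lambda]$, and $|b_k|\le4\lambda G_k/a$. Consequently
\[
\sum_k|e_k|\le\lambda E_1,\qquad\sum_k\min\big(\tfrac12|b_k|^2,\,2|b_k|\big)\le\lambda E_2,
\]
where $E_1=1+2a^{-1}\sum_k|\chi_k|$ and $E_2=16\sum_k\min(G_k^2/a^2,G_k/a)$. By Lemma~\ref{lem:noise} and (A3-ii), $\E(2E_1+E_2)\le C_0$ for all $m$.

{\bf Step 2: one step.}
Let $K>0$, $\rho\ge4$ and $R\ge\max(K,\rho)$ be constants, to be chosen below. Put $\Psi(x)=\sqrt{R^2+|x|^2}$ and $\Psi_k=\Psi(x_k)$. The function $\Psi$ is $1$-Lipschitz, and
\[
\Psi(x-b)\le\Psi(x)-\frac{b\cdot x}{\Psi(x)}+\min\big(\tfrac12|b|^2,\,2|b|\big).
\]
Test the subgradient inequality for $b_k$ at the point $y_{k-1}-x_{k-1}+\rho b_k/|b_k|\in B_{2\rho}$, with $0/0=0$. This gives
\begin{equation}\label{eq:ball}
b_k\cdot x_{k-1}\ge\rho|b_k|+\lambda\varphi_k(y_{k-1})-2\lambda\|\varphi_k\|_{2\rho}.
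\end{equation}
Summing over the block, we obtain
\begin{equation}\label{eq:sum}
\Psi_m\le\Psi_0-\lambda\mathcal D-\rho\,\mathcal T+\lambda\big(E_1+E_2+2\|\Lambda\|_{2\rho}/R\big),
\end{equation}
where
\[
\mathcal D=\sum_k\frac{\varphi_k(y_{k-1})}{\Psi_{k-1}}\ge0,\qquad\mathcal T=\sum_k\frac{|b_k|}{\Psi_{k-1}}\ge0.
\]

{\bf Step 3: $\mathcal T$ controls the direction.}
The vector $x/\Psi(x)$ consists of the first $d$ coordinates of the unit vector in the direction of $(x,R)$. Hence $|x/\Psi(x)-\tilde x/\Psi(\tilde x)|\le2|x-\tilde x|/\Psi(x)$, and
\[
\max_k\Big|\frac{y_k}{\Psi_k}-\frac{y_0}{\Psi_0}\Big|\le2\mathcal T+\frac{2\lambda E_1+4}R.
\]
Since $K\le\Psi_{k-1}$ and $\varphi_k(0)=0$, convexity gives $\varphi_k(y_{k-1})/\Psi_{k-1}\ge\varphi_k(Ky_{k-1}/\Psi_{k-1})/K$. The points $Ky_k/\Psi_k$ lie in $B_{2K}$, where $\varphi_k$ is $\|\varphi_k\|_{2K}$-Lipschitz. Therefore
\begin{equation}\label{eq:turn}
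\mathcal D\ge\frac1K\Lambda\Big(\frac{Ky_0}{\Psi_0}\Big)-\|\Lambda\|_{2K}\Big(2\mathcal T+\frac{2\lambda E_1+4}R\Big).
\end{equation}

For a constant $\beta\ge1$, let $\mathcal G$ be the event on which
\[
\|\Lambda\|_{2K}\le\rho/4\qquad\text{and}\qquad\min_{|y|=K/2}\Lambda(y)\ge(\beta+1)K.
\]
Suppose that $\mathcal G$ occurs and $|y_0|\ge R$. Then $|Ky_0/\Psi_0|\ge K/2$. As $\Lambda$ is non-decreasing along rays, \eqref{eq:turn} gives $\lambda\mathcal D\ge\lambda\beta-\rho\mathcal T-\lambda E_1$, where we used $\lambda\le2$ and $\rho\le R$. The term $\rho\mathcal T$ cancels in \eqref{eq:sum}. In all other cases we drop $\mathcal D$ and $\mathcal T$ from \eqref{eq:sum}. Thus we always have
\begin{equation}\label{eq:block}
\Psi(y_m)\le\Psi(y_0)+\lambda\big(E-\beta\ind{|y_0|\ge R}\big),\qquad
E=\beta\mathbf 1_{\mathcal G^c}+2E_1+E_2+\frac{2\|\Lambda\|_{2\rho}}R.
\end{equation}
The variable $E\ge0$ is a function of the observations of the block alone.

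Choose the constants in the following order. Take $\beta\ge\max(1,3C_0/\eta)$. Choose $K$ by (A4), and then $\rho$ by (A3-iii), so that $\P(\mathcal G^c)\le\eta/3$ for all $m\ge m_0$. Finally, use (A3-iii) to choose $R\ge\max(K,\rho)$ with $2\,\E\|\Lambda\|_{2\rho}/R\le\eta\beta/3$. Then $\E E\le\eta\beta$.

{\bf Step 4: successive blocks.}
The variables $E^{(1)},\dots,E^{(J)}$ of the $J$ blocks belong to a stationary sequence. Apply the maximal ergodic inequality to the reversed sequence. With probability at least $1-2\eta$,
\[
E^{(J-l+1)}+\dots+E^{(J)}\le l\beta/2\qquad\text{for all }l\le J.
\]
Work on this event. If every block starts with $|y|\ge R$, summing \eqref{eq:block} gives $R\le R+|X_i|/r-\lambda\beta J/2$. This contradicts $|X_i|<\bar\gamma Ja/2$. So some block starts with $|y|<R$. Let the last such block be the $l$-th from the end. Summing \eqref{eq:block} from that block on gives
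\[
|X_{i+Jm}|/r\le\sqrt2R+\lambda\big(l\beta/2-(l-1)\beta\big)\le2R+\beta.
\]
The lemma holds with $M=2R+\beta$.\qed

\subsubsection{Proof of Lemma~\ref{lem:compare}}

By Proposition~\ref{prop:ode}(i), $y(\cdot)=\Gamma(y_0,w)$ stays in a ball $B_{R_0}$. Take $R=\sqrt d\,(R_0+2)$. The assumptions are preserved when $L$ is decreased. By stopping at the first error greater than $1$, we may therefore assume that $y_k\in B_{R_0+1}$ for $k<L$, and it is enough to bound the error at time $t_L$.

Let $(i,j]$ be one of the intervals in (b). Put $\tau=t_j-t_i$, $\Delta=y_i-y(t_i)$, $b=\sum_{i<k\le j}b_k$ and $\bar g=\int_{t_i}^{t_j}g(s)\,ds$. By (a),
\[
\sum_{i<k\le j}|b_k|\le\sum_{i<k\le j}\|\varphi_k\|_{R_0+1}\le C(\tau+\omega).
\]
Hence $|y_k-y_i|\le C\eps$ for $i\le k<j$. Similarly, $|y(t)-y(t_i)|\le C\eps$ on $[t_i,t_j)$. Test the subgradient inequality for $b_k$ at $y(t_i)$, and the one for $g(s)$ at $y_i$. Using (a) and the Lipschitz bounds, we get
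\begin{align*}
b\cdot\Delta&\ge\tau\big(Q(y_i)-Q(y(t_i))\big)-C(\eps\tau+\omega),\\
\bar g\cdot\Delta&\le\tau\big(Q(y_i)-Q(y(t_i))\big)+C\eps\tau.
\end{align*}
Now $y_j-y(t_j)=\Delta-b+\bar g$, and $|b-\bar g|^2\le C(\tau+\omega)^2\le C(\eps\tau+\omega)$. Therefore
\[
|y_j-y(t_j)|^2\le|\Delta|^2+C(\eps\tau+\omega).
\]
Summing over the $J$ intervals proves the lemma.\qed

\section{Conclusion}

For a convex loss, under the hypotheses above, the rate and the limit law of the randomly truncated algorithm follow from sums of the loss at fixed points, as they do for the empirical minimiser. The algorithm at time $n$ works at the scale of an empirical minimiser based on $N_n$ observations, with the minimisation replaced by a noisy gradient flow. The results use a single scale $r_N$ for all directions and a deterministic limit $Q$. Minima with several distinct scales, and limits in which $\Lambda^N$ stays random, are not covered by our limit theorems.

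\appendix
\section{Auxiliary results}

In this appendix, $Q\ge0$ is finite and convex, and $Q(0)=0$. The first two propositions are standard.

\begin{prop}\label{prop:ode}
Equation \eqref{eq:ode} has a unique solution.
\begin{enumerate}[label=\rm(\roman*)]
\item Let $y=\Gamma(y_0,w)$ and $\tilde y=\Gamma(\tilde y_0,\tilde w)$, with starting points and driving paths bounded by $M$ on $[0,T]$. There are $R_0$ and $C$, depending only on $Q,T,M$, such that for $t\le T$,
\[
|y(t)|\le R_0,\qquad|(y+w)(t)-(\tilde y+\tilde w)(t)|^2\le|y_0-\tilde y_0|^2+C\int_0^T|w-\tilde w|\,ds.
\]
\item Let $Q$ be strictly convex and $M,\eps>0$. There is $T_0(M,\eps)$ such that, for any $w$ and $T$, the following holds. If $|y_0|\le M$ and $\Gamma(y_0,w)$ spends a time at least $T_0$ in $B_{M+1}$ during $[0,T]$, then $|\Gamma(y_0,w)(T)-\Gamma(0,w)(T)|\le\eps$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $z=y+w$. Then $\frac12\frac d{dt}|z|^2=g\cdot(-w-y)\le Q(-w)$, which gives $R_0$. Monotonicity of $\partial Q$ gives $\frac12\frac d{dt}|z-\tilde z|^2\le2\|Q\|_{R_0}|w-\tilde w|$. This proves (i) and uniqueness. For a step function $w$, a solution is obtained by concatenating gradient flows \cite{Brezis}. A c\`adl\`ag $w$ is a uniform limit of step functions. The corresponding solutions converge uniformly by (i), their drifts have a weak limit in $L^2$, and the integrated subgradient inequalities pass to the limit.

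For (ii), take $\tilde y_0=0$ and $\tilde w=w$. Then $|y-\tilde y|$ is non-increasing and at most $M$. Let $c>0$ be the infimum of $Q(v)+Q(\tilde v)-2Q(\frac{v+\tilde v}2)$ over $v,\tilde v\in B_{2M+1}$ with $|v-\tilde v|\ge\eps$. While $y\in B_{M+1}$ and $|y-\tilde y|\ge\eps$, we have $\frac d{dt}|y-\tilde y|^2\le-4c$. So $T_0=M^2/c$ works.
\end{proof}

\begin{prop}\label{prop:convex}
Given $T,R,\omega>0$, there are a finite set $P\subset[0,T]\times\R^d$ and $\tilde\omega>0$ with the following property. If $\Lambda_t(y)$ is non-decreasing in $t$, convex in $y$, and within $\tilde\omega$ of $tQ(y)$ on $P$, then it is within $\omega$ of $tQ(y)$ on $[0,T]\times B_R$.
\end{prop}

\begin{proof}
By monotonicity, it is enough to treat finitely many values of $t$. If the claim failed for one of them, we would obtain convex functions that converge to $tQ$ on a countable dense set but not uniformly on $B_R$. This contradicts \cite[Theorem 10.8]{Rock}.
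\end{proof}

Counting oscillations, as in (A3-i), is also the basis of Jakubowski's compactness criterion \cite{Jak}. Here are two ways to bound the count.

\begin{prop}\label{prop:osc}
{\rm(A3-i)} holds if $(\xi_k)$ is a sequence of martingale increments and {\rm(A3-ii)} holds. It also holds if $\E|S_N|^q\le Ca_N^q$ for all $N$ and some $q>1/H$.
\end{prop}

\begin{proof}
In the first case, let $\tilde\xi_k$ be the conditionally centred version of $\xi_k\ind{|\xi_k|\le a_N}$. By (A3-ii),
\[
\sum_{k\le N}\E|\tilde\xi_k|^2\le Ca_N^2,\qquad\sum_{k\le N}\E|\xi_k-\tilde\xi_k|\le Ca_N.
\]
On an interval counted by $\nu_N$, either $\sum|\xi_k-\tilde\xi_k|>a_N/2$ or $|\sum\tilde\xi_k|>a_N/2$. The expected number of intervals of the first kind is at most $2C$. Consider the successive stopping times at which the martingale $\sum\tilde\xi_k$ has moved by more than $a_N/4$. Each interval of the second kind contains one of them. By orthogonality of the increments, their expected number is at most $16C$.

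In the second case, let $2^L\le N<2^{L+1}$. Put $c_j=c\,2^{-\eps(L-j)}$ for $0\le j\le L$, with $c=(1-2^{-\eps})/2$, so that $2\sum_jc_j\le1$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. So each interval counted by $\nu_N$ contains a dyadic interval, of some length $2^j$, over which the sum has norm greater than $c_ja_N$. Markov's inequality and Potter's bound $a_{2^j}/a_N\le C2^{-(H-\eps)(L-j)}$ give
\[
\E\nu_N\le C\sum_{j\le L}2^{L-j}\Big(\frac{a_{2^j}}{c_ja_N}\Big)^q\le C\sum_{l\ge0}2^{l(1-qH+2q\eps)}.
\]
The last series converges for small $\eps$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{Brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
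\bibitem{Cepa} E. C\'epa. Probl\`eme de Skorohod multivoque. \emph{Ann. Probab.} 26, 1998.
\bibitem{Chen} H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.
\bibitem{CZ} H.-F. Chen and Y.-M. Zhu. Stochastic approximation procedures with randomly varying truncations. \emph{Scientia Sinica Ser. A} 29, 1986.
\bibitem{DZ} G. Da Prato and J. Zabczyk. \emph{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.
\bibitem{DKL} R. A. Davis, K. Knight and J. Liu. M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 1992.
\bibitem{HP} N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993; arXiv:1107.3806.
\bibitem{Jak} A. Jakubowski. A non-Skorohod topology on the Skorohod space. \emph{Electron. J. Probab.} 2, 1997.
\bibitem{Kersting} G. Kersting. A weak convergence theorem with application to the Robbins--Monro process. \emph{Ann. Probab.} 6, 1978.
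\bibitem{Knight} K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 1998.
\bibitem{KY} H. J. Kushner and G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem{LZW} Y. Lee, J. Zummo and W. B. Wu. Limit theory for online expectile estimation under short and long range dependence. arXiv:2610.16030, 2026.
\bibitem{L08} J. Lelong. Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions. \emph{Statist. Probab. Lett.} 78, 2008.
\bibitem{L13} J. Lelong. Asymptotic normality of randomly truncated stochastic algorithms. \emph{ESAIM Probab. Stat.} 17, 2013; arXiv:1003.4183.
\bibitem{LLW} X. Li, Q. Lei and W. B. Wu. Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367, 2026.
\bibitem{LW} X. Li and W. B. Wu. Gaussian limits for SGD without stationary moments. arXiv:2610.05599, 2026.
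\bibitem{LCS} R. Liu, X. Chen and Z. Shang. Statistical inference with stochastic gradient methods under $\phi$-mixing data. arXiv:2302.12717, 2023.
\bibitem{NY} N. Nguyen and G. Yin. Stochastic approximation with discontinuous dynamics, differential inclusions, and applications. arXiv:2108.12652, 2021.
\bibitem{Niemiro} W. Niemiro. Asymptotics for M-estimators defined by convex minimization. \emph{Ann. Statist.} 20, 1992.
\bibitem{Pollard} D. Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 1991.
\bibitem{Rio} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22, 1951.
\bibitem{Rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Taqqu} M. S. Taqqu. Weak convergence to fractional Brownian motion and to the Rosenblatt process. \emph{Z. Wahrsch. verw. Gebiete} 31, 1975.
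\bibitem{Yok} R. Yokoyama. Moment bounds for stationary mixing sequences. \emph{Z. Wahrsch. verw. Gebiete} 52, 1980.
\bibitem{ZX} Y. Zhang and Q. Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922, 2026.
\end{thebibliography}

\end{document}
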